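# SHARP CONVERGENCE RATES FOR SAMPLING LOG-CONCAVE DISTRIBUTIONS ON A GRID

Claude

*Autonomous unpublished manuscript*

We study the Metropolis walk on a grid of side $\delta$ that Frieze, Kannan and Polson used to sample from a log-concave density on a convex body in $\mathbb R^n$. Up to an error caused by boundary cubes, they proved convergence on a time scale of about $nd^2/(4\delta^2)$, where $d$ is the diameter. Under their hypotheses, and for a slightly lazy walk, we obtain the scale $2(1+\alpha)^2n(\kappa+\delta\sqrt{n\kappa})/\delta^2+1/2$. Here $\kappa$ is the Poincaré constant of the density and $\alpha$ is the accuracy of the discretization. The leading factor 2 is sharp. If the accuracy hypothesis covers all facets of the interior cubes and $\alpha$ is small, then $\sqrt n$ can be replaced by 2, with a larger boundary error. When the body is a box of grid cubes that error vanishes, and the spectral gap is determined up to absolute constants.

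## 1. Introduction

The subject of this paper is the time needed by a nearest-neighbour Metropolis walk to sample from a log-concave density $F$ on a convex body $K\subseteq\mathbb R^n$. Applegate and Kannan [2] bounded this time through conductance. Frieze, Kannan and Polson [8] did much better by estimating the second eigenvalue directly, and Frieze and Kannan [7] then used log-Sobolev inequalities to improve the dependence on the starting point. All these bounds depend on the diameter of $K$, however concentrated $F$ may be. We show that the rate is governed by the largest variance of a linear function.

We keep the setting of [8]. Space is divided into cubes of side $\delta$, and $C(x)$ is the cube with centre $x$. Let $C$ be a finite set of centres such that $T=\bigcup_{x\in C}C(x)$ contains $K$. Put $d=\operatorname{diam}(T)$ and $S=\{x\in C:C(x)\not\subseteq K\}$. The function $F$ is nonnegative on $T$, and is continuous, positive and log-concave on $K$. We are given weights $\bar F(x)>0$ and a number $\alpha>0$ such that, for $x\in C$ and every adjacent $y\in C$,

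$$(1+\alpha)^{-1}\le \bar F(y)/\bar F(x)\le1+\alpha, \tag{1}$$

$$(1+\alpha)^{-1}\le\frac1{\delta^{n-1}\bar F(x)}\int_{C(x)\cap C(y)}F\le1+\alpha, \tag{2}$$

$$(1+\alpha)^{-1}\le\frac1{\delta^{n}\bar F(x)}\int_{C(x)}F\le1+\alpha. \tag{3}$$

No pointwise bound on the variation of $F$ is assumed. We write $a=(1+\alpha)^2$. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**The random walk.** From $x\in C$, one move is made as follows.

STEP 1. Pick $y$ uniformly from the $2n$ points $x\pm\delta e_j$.

STEP 2. If $y\in C$, go to $y$ with probability $\min\{1,\bar F(y)/\bar F(x)\}$. In all other cases remain at $x$.

The transition matrix $P$ is reversible with respect to the distribution $\pi(x)\propto\bar F(x)$. Let $1-\gamma$ be its second largest eigenvalue. If $p_t$ is the distribution at time $t$, put

$$\chi_t^2=\sum_{x\in C}\Big(\frac{p_t(x)}{\pi(x)}-1\Big)^2\pi(x),\qquad M=\max_{x\in C}\Big|\frac{p_0(x)}{\pi(x)}-1\Big|.$$

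Theorem 1 of [8] bounds $\chi_t$ by $(1-\lambda_1)^t\chi_0$ plus a multiple of $M\sqrt{\pi(S)/(1-\pi(S))}$, where $\lambda_1^{-1}\ge(1+\alpha)^3nd(d+2\sqrt n\,\delta)/(4\delta^2)$.

Let $\mu$ be the probability measure on $K$ with density proportional to $F$. Its Poincaré constant $\kappa=\kappa(\mu)$ is the least number such that $\operatorname{Var}_\mu h\le\kappa\int|\nabla h|^2d\mu$ for all $h$. Let $\Lambda=\Lambda(\mu)$ be the largest eigenvalue of its covariance matrix. Bizeul, Klartag and Lehec [4, Theorem 1.1], building on work of Song and Zhang, recently proved the Kannan–Lovász–Simonovits conjecture: every log-concave probability measure $\nu$ satisfies

$$\Lambda(\nu)\le\kappa(\nu)=O(\Lambda(\nu)). \tag{4}$$

We use (4) in Theorem 3 and the corollaries, but not in Theorems 1 and 2.

Each theorem specifies a number $\tau$. As in [8], we also consider a *modified walk*. Ours does nothing with probability $1/(2\tau+1)$ and otherwise makes the move above. With $\Lambda_0=n^{-1}\sum_j\operatorname{Var}_\pi(x_j)$, define

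$$\lambda^{-1}=\begin{cases}\tau+\frac12&\text{for the modified walk,}\\ \tau+\frac12+2\Lambda_0/\delta^2&\text{for the unmodified walk.}\end{cases} \tag{5}$$

Testing $P$ on linear functions gives

$$\gamma^{-1}\ge2n\delta^{-2}\operatorname{Var}_\pi\langle\theta,x\rangle\qquad(|\theta|=1). \tag{6}$$

The extra term $2\Lambda_0/\delta^2$ is therefore at most $\gamma^{-1}/n$. It is also at most $d^2/(n\delta^2)$.

**THEOREM 1.** *Assume (2) and (3), and let $\tau=2an(\kappa+\delta\sqrt{n\kappa})/\delta^2$. Then both walks satisfy*

$$\chi_t\le e^{-\lambda t}\chi_0+3M\sqrt{\pi(S)}.$$

REMARK 1. The factor 2 cannot be lowered. If $F=\bar F=1$ and $K=T$ is a cube of side $N\delta$, then $\kappa=(N\delta/\pi)^2$ and $\gamma^{-1}=n/(1-\cos(\pi/N))\sim2n\kappa/\delta^2$ as $N\to\infty$. In general $\kappa\le d^2/\pi^2$ [6, 16]. So even in terms of the diameter, the leading constant $1/4$ of [8] is replaced by the optimal $2/\pi^2$.

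REMARK 2. The coefficient of the boundary term is printed in [8] as $3/(1-\lambda_1)$, while the argument there (Theorem 3 of [8]) gives $3/\lambda_1$. Ours is smaller than both.

Theorem 1 gives $\tau=O(an\kappa/\delta^2)$ when $\kappa\ge n\delta^2$. To treat coarser grids we assume that

$$\text{the bounds in (2) hold for all $2n$ facets of }C(x),\text{ for each }x\in C\setminus S. \tag{7}$$

This adds a condition only for facets on the boundary of $T$. It is automatic for the "body intersecting" walk of [8], which uses all cubes meeting $K$.

**THEOREM 2.** *There is an absolute constant $c_1$ with the following property. Assume (2), (3) and (7), let $0<\varepsilon\le1$, and let $\tau=c_1a^2n\kappa\delta^{-2}\log(2an/\varepsilon)$. Then both walks satisfy*

$$\chi_t\le e^{-\lambda t}\chi_0+M\big(3\sqrt{\pi(S)}+\varepsilon\big).$$

**COROLLARY 1.** *There is an absolute constant $c_2$ such that, in the setting of Theorem 2, the modified walk satisfies*

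$$\sum_{x\in C}|p_t(x)-\pi(x)|\le M\big(3\sqrt{\pi(S)}+2\varepsilon\big)\quad\text{for }t\ge c_2\Big(1+\frac{a^2n\Lambda}{\delta^2}\Big)\log^2\frac{2an}\varepsilon .$$

PROOF. The sum is at most $\chi_t$, and $\chi_0\le M$. Now use (4). □

For small $\alpha$ the logarithm can be removed too, with the sharp leading constant.

**THEOREM 3.** *There is an absolute constant $\alpha_0>0$ with the following property. Assume (2), (3) and (7) with $\alpha\le\alpha_0$, and let $\tau=2a^3n(\kappa+2\delta\sqrt\kappa)/\delta^2$. Then both walks satisfy*

$$\chi_t\le e^{-\lambda t}\chi_0+4M\sqrt{\pi(S)/\lambda}.$$

**COROLLARY 2.** *Assume (1)–(3) and (7) with $\alpha\le\alpha_0$, and let $K=T$ be a box made of at least two cubes. Then $\gamma^{-1}=\Theta(n\Lambda/\delta^2)$.*

Corollary 2 is a two-sided estimate for every admissible $F$. If $\mu$ is isotropic, then $d^2\ge2n\Lambda$, so replacing $d^2$ by $\Lambda$ gains a factor of order at least $n$. We also settle the closing question of [8]: the diameter $d$ cannot be replaced by the $l_\infty$ diameter (Section 9).

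Inserting (4) into a conductance argument would lead only to a time of order $n^2\Lambda/\delta^2$, since the conductance must be squared. We instead solve a Neumann problem and use its flux through the grid. This kind of duality is classical in numerical analysis [3], where the dimension is fixed. The closest recent work is by Kook and Vempala [12], who use solutions of a divergence equation to bound the gaps of hit-and-run and coordinate hit-and-run by the Poincaré constant. Andrieu and Power [1] obtain related bounds for continuous-state chains by smoothing. The main new points here are the flux estimates, in particular the dimension-free Lemma 5.

## 2. Convergence rates: Small sets and negative eigenvalues

In this section, norms and inner products are those of $L^2(\pi)$. An edge is a pair $e=(x,y)$ in $C$ with $y=x+\delta e_j$ for some $j$. Put $[f]_e=f(y)-f(x)$ and $Q_e=\min\{\pi(x),\pi(y)\}/(2n)$, so that

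$$\mathcal E(f):=\langle f,(I-P)f\rangle=\sum_eQ_e[f]_e^2.$$

We handle $S$ by a weak Poincaré inequality in the sense of Röckner and Wang [17].

**LEMMA 1.** *Suppose that*

$$\operatorname{Var}_\pi f\le\tau\mathcal E(f)+\zeta\qquad\text{whenever }|f|\le1. \tag{8}$$

*Then both walks satisfy $\chi_t\le e^{-\lambda t}\chi_0+M\sqrt{2\zeta}$.*

PROOF. Let $P'$ be the matrix of the walk considered. We first show that, for both signs and all $f$ of mean zero with $|f|\le M$,

$$\|f\|^2\le\lambda^{-1}\langle f,(I\pm P')f\rangle+\zeta M^2. \tag{9}$$

For the modified walk this holds because $I-P'=\lambda\tau(I-P)$ and $I+P'\succeq\lambda I$. For the unmodified walk only the plus sign needs proof.

Multiply $f$ by the chessboard signs of the grid to obtain a function $g$, with mean $\bar g$. Then

$$B:=\langle f,(I+P)f\rangle=\mathcal E(g)+2\sum_x\pi(x)P(x,x)g(x)^2.$$

For $s=\pm1$ let $r_{xjs}=1/(2n)-P(x,x+s\delta e_j)$, where $P(x,y)=0$ for $y\notin C$. Thus $\sum_{j,s}r_{xjs}=P(x,x)$. Let $l_{xjs}=s(x_j-\mathbb E_\pi x_j)+\delta/2$. These numbers average to $\delta/2$ over $(j,s)$, and on an edge $(x,y)$ in direction $j$ we have $l_{y,j,-1}=-l_{x,j,1}$. Hence

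$$\frac\delta2\,\bar g=-\sum_eQ_e\,l_{x,j,1}[g]_e+\sum_{x,j,s}\pi(x)r_{xjs}l_{xjs}g(x).$$

By Cauchy–Schwarz,

$$\frac{\delta^2}4\bar g^2\le B\cdot\frac12\sum_{x,j,s}\frac{\pi(x)}{2n}l_{xjs}^2=\frac B2\Big(\Lambda_0+\frac{\delta^2}4\Big).$$

Also $\operatorname{Var}_\pi g\le\tau B+\zeta M^2$ by (8). Since $\|f\|^2=\operatorname{Var}_\pi g+\bar g^2$, this proves (9).

Now let $\phi_t=p_t/\pi-1$. Reversibility gives $\phi_{t+1}=P'\phi_t$, so $|\phi_t|\le M$. Apply (9) to $(\phi_t+\phi_{t+1})/2$ with the minus sign and to $(\phi_t-\phi_{t+1})/2$ with the plus sign, and add. For the nonincreasing sequence $b_t=\chi_t^2-2\zeta M^2$, the result is

$$(1+\lambda)b_{t+1}\le(1-\lambda)b_t.$$

If $b_{t+1}>0$, this forces $\lambda<1$ and $b_{t+1}\le e^{-2\lambda}b_t$. Therefore $\chi_t^2\le e^{-2\lambda t}\chi_0^2+2\zeta M^2$. □

## 3. Reduction to inequalities for step functions

Let $G=F/\int_KF$ be the density of $\mu$, and let $U=\bigcup_{x\in C\setminus S}C(x)$. On the parts of the grid hyperplanes that lie in $K$, let $\sigma$ be surface measure weighted by $\delta G$. For an edge $e=(x,y)$ put $\Gamma_e=C(x)\cap C(y)\cap\operatorname{int}K$. Since $K\subseteq T$, the set $\Gamma=\bigcup_e\Gamma_e$ is the whole intersection of the grid hyperplanes with $\operatorname{int}K$.

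Conditions (3) and (7) give

$$a^{-1}\le\sigma(\Phi)/\mu(C(x))\le a\quad\text{for each facet $\Phi$ of $C(x)$ and each }x\in C\setminus S. \tag{10}$$

Let $f:C\to[-1,1]$, regarded also as a step function on $K$, and put

$$D(f)=\delta^{-2}\sum_e\sigma(\Gamma_e)[f]_e^2.$$

We shall prove three inequalities. The first needs no assumption on the mesh:

$$\operatorname{Var}_\mu f\le(\kappa+\delta\sqrt{n\kappa})D(f). \tag{11}$$

If (10) holds, $\mu(U)\ge1/(2a)$ and $0<\eta\le1/2$, then

$$\operatorname{Var}_\mu f\le O\big(a\kappa\log(an/\eta)\big)D(f)+\eta. \tag{12}$$

If (10) holds and $a-1$ is below a suitable absolute constant, then

$$\min_{|b|\le1}\int_U(f-b)^2d\mu\le a^2(\kappa+2\delta\sqrt\kappa)\Big(D(f)+\frac8{\delta^2}\sum_{e\in\partial S}\sigma(\Gamma_e)\Big), \tag{13}$$

where $\partial S$ is the set of edges with exactly one end in $S$.

PROOF OF THEOREMS 1–3. Let $\beta=(1+\alpha)\int_KF\big/\big(\delta^n\sum_x\bar F(x)\big)$. By (3), $\beta\le a$ and $\pi(x)\le\beta\mu(C(x))$ for $x\notin S$. Consequently

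$$\operatorname{Var}_\pi f\le\beta\min_{|b|\le1}\int_U(f-b)^2d\mu+4\pi(S)\le\beta\operatorname{Var}_\mu f+4\pi(S).$$

Applying (2) at both ends of $e$ gives $\beta\sigma(\Gamma_e)\le2anQ_e$. Hence

$$\beta D(f)\le2an\delta^{-2}\mathcal E(f),\qquad\beta\sum_{e\in\partial S}\sigma(\Gamma_e)\le2an\,\pi(S).$$

Thus (11) gives (8) with the $\tau$ of Theorem 1 and $\zeta=4\pi(S)$. Likewise (13) gives (8) with the $\tau$ of Theorem 3 and $\zeta=(8\tau+4)\pi(S)$.

Theorem 2 is trivial if $\pi(S)>1/2$, because $\chi_t\le M$. Otherwise $\mu(U)\ge1/(2a)$, and (12) with $\eta=\varepsilon^2/(2a)$ gives (8) with $\zeta=4\pi(S)+\varepsilon^2/2$. In each case Lemma 1 completes the proof. □

In proving (11)–(13) we may assume that $G=e^{-V}$ on $K$, with $V$ smooth and convex on $\mathbb R^n$. Indeed, $-\log G$ is a uniform limit on $K$ of mollified maxima of finitely many affine functions. All quantities in the inequalities converge under this approximation, and the hypotheses persist after an arbitrarily small increase of $a$.

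## 4. Proof of (11)

Call a probability measure *regular* if it has density $e^{-V}$ on a convex body, with $V$ smooth and convex on the whole space. From now on $\|\cdot\|$ is the $L^2$ norm for the measure under discussion, and $\|\nabla v\|^2=\sum_j\|\nabla v_j\|^2$ for a vector field $v$. We need the following standard fact.

**LEMMA 2.** *Let $\nu$ be regular on $\Omega$, and let $g\in L^2(\nu)$ have mean zero. There is a vector field $v\in H^1(\Omega)$, with zero normal component on $\partial\Omega$, such that $\operatorname{div}(e^{-V}v)=-ge^{-V}$ and*

$$\|v\|^2\le\kappa(\nu)\|g\|^2,\qquad\|\nabla v\|^2+\int\langle\nabla^2V\,v,v\rangle\,d\nu\le\|g\|^2. \tag{14}$$

*In particular, $\int gh\,d\nu=\int\langle v,\nabla h\rangle\,d\nu$ for $h\in H^1(\Omega)$.*

Here $v=\nabla u$, where $u$ solves the Neumann problem. The first bound follows from $\|v\|^2=\int gu\,d\nu$. For smooth $\Omega$ the second is the weighted Reilly formula [11], whose boundary term is nonnegative by convexity. For general $\Omega$, one extends $g$ by zero, approximates $\Omega$ from outside by smooth convex bodies, and takes a weak limit in $H^2(\Omega)$, as in [9, Section 3.2.1].

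Apply the lemma to $\mu$, and write $v_\perp=v_j$ on hyperplanes orthogonal to $e_j$. The divergence theorem on the sets $C(x)\cap K$ gives, for every step function $f$,

$$\int fg\,d\mu=\delta^{-1}\sum_e[f]_e\int_{\Gamma_e}v_\perp\,d\sigma. \tag{15}$$

We estimate the flux by an identity of Rellich type. Let $X(z)$ be the centre of the cube containing $z$, and let $q(z)=z-X(z)$. Between two consecutive hyperplanes orthogonal to $e_j$, the field $q_jv_jGv$ lies in $W^{1,1}$ and

$$\operatorname{div}(q_jv_jGv)=\big(v_j^2+q_j\langle v,\nabla v_j\rangle-q_jv_jg\big)G.$$

Its outward normal component is zero on $\partial K$, and is $\frac\delta2v_j^2G$ on each of the two hyperplanes. Integrate, and sum over the slabs and over $j$. Since $|q|\le\delta\sqrt n/2$, (14) yields

$$\int_\Gamma v_\perp^2\,d\sigma\le\|v\|^2+\frac{\delta\sqrt n}2\|v\|\big(\|\nabla v\|+\|g\|\big)\le(\kappa+\delta\sqrt{n\kappa})\|g\|^2. \tag{16}$$

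Take $g=f-\int f\,d\mu$. By (15) and Cauchy–Schwarz, $\|g\|^4\le D(f)\int_\Gamma v_\perp^2d\sigma$, and (11) follows. □

## 5. Joining parallel sections by segments

Let $\nu$ be regular. Write points as $(t,y)$, where $t$ is one chosen coordinate. Let $m$ be the density of $t$, and let $\nu_t$ be the conditional law of $y$. By Prékopa's theorem, marginals of log-concave functions are log-concave; in particular $m$ is. We shall also use the fact that a log-concave density on the line satisfies

$$1/12\le(\text{variance})\cdot(\text{maximum})^2\le1. \tag{17}$$

The lower bound holds for every density; for the upper bound see [13, Lemma 5.5].

Suppose that $|t_1-t_0|\min\{m(t_0),m(t_1)\}\ge1/A$, where $A\ge1$. Let $(Y_0,Y_1)$ be the optimal coupling of $\nu_{t_0}$ and $\nu_{t_1}$ for quadratic cost. By Brenier's theorem, $Y_1=\nabla\psi(Y_0)$ for a lower semicontinuous convex $\psi$. Put

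$$Z=Y_1-Y_0,\qquad Y_s=Y_0+sZ,\qquad L_s=\big((1-s)t_0+st_1,\,Y_s\big).$$

Let $\rho$ be the law of $L_s$ when $s$ is uniform on $[0,1]$ and independent of $Y_0$. In dimension one there is no $y$, and $Z=0$.

**LEMMA 3.** *We have $\rho\le A\nu$. Moreover, there is a $C^1$ function $\varphi(y)$ with $\int\varphi\,d\nu=0$ such that*

$$\mathbb E|Z|^2\le32\int_0^{1/4}\mathbb E\big[\varphi(Y_{1/2+r})-\varphi(Y_{1/2-r})\big]\,dr \tag{18}$$

*and, for all $p\ge2+\log A$,*

$$\|\nabla\varphi\|_{L^p(\nu)}+(\mathbb E|Z|^p)^{1/p}=O\big(p\sqrt{\kappa(\nu)}\big). \tag{19}$$

PROOF. By McCann's change of variables formula [14] and the concavity of $\log\det$, the vector $Y_s$ has a density $r_s$ with $r_s(Y_s)\le r_0(Y_0)^{1-s}r_1(Y_1)^s$ almost surely. By convexity of $V$, the right side is at most $e^{-V(L_s)}/\min\{m(t_0),m(t_1)\}$. The density of $\rho$ is $r_s/|t_1-t_0|$, so $\rho\le A\nu$.

The proximal map $J=(I+\partial\psi)^{-1}$ is a gradient defined on the whole space, and $I-2J$ is 1-Lipschitz [15]. Define $\varphi$ by $\nabla\varphi(y)=(I-2J)(2y)$. Then $\nabla\varphi$ is 2-Lipschitz. Since $J(2Y_{1/2})=Y_0$, we have $\nabla\varphi(Y_{1/2})=Z$, and so

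$$|\nabla\varphi(Y_{1/2+r})-Z|\le2|r||Z|. \tag{20}$$

For $0\le r\le1/4$ it follows that $\varphi(Y_{1/2+r})-\varphi(Y_{1/2-r})\ge r|Z|^2$. This proves (18).

Put $k=p\sqrt{\kappa(\nu)}$, and write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. If $h$ has median zero, the Poincaré inequality for $\operatorname{sign}(h)|h|^{p/2}$ and Hölder's inequality give $\|h\|_p\le k\|\nabla h\|_p$. So for every $h$,

$$\Big\|h-\int h\,d\nu\Big\|_p\le2k\|\nabla h\|_p. \tag{21}$$

Also, $L^p(\rho)$ norms exceed $L^p(\nu)$ norms by a factor of at most $A^{1/p}\le e$.

Let $w^2=\mathbb E|Z|^2$. By (21), the 2-Lipschitz function $|\nabla\varphi|$ is within $O(k)$ of its $\nu$-mean in $L^p(\nu)$, and hence in $L^p(\rho)$. Its $\rho$-mean is at most $2w$ by (20). Therefore $\|\nabla\varphi\|_p=O(w+k)$. Now (18) and (21) give

$$w^2\le32\int|\varphi|\,d\rho=O\big(k(w+k)\big).$$

Thus $w=O(k)$ and $\|\nabla\varphi\|_p=O(k)$. Finally, (20) gives $|Z|\le2|\nabla\varphi(Y_s)|$ for $1/4\le s\le3/4$, which bounds the second term of (19). □

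## 6. Proof of (12)

By (11) we may assume that $\kappa<n\delta^2$. Put

$$\xi=\frac{\eta}{208an^2},\qquad p=2+\log\frac{140a\sqrt n}{\xi^2},\qquad\ell=\frac{\delta}{20a}.$$

Fix $j$. Let $m$ be the density of the $j$th coordinate under $\mu$, with maximum $m_*=m(t_*)$. Conditionally on a cube of $U$, this coordinate has density at least $1/(a\delta)$ throughout an interval of length $\delta$, by (10) and log-concavity. Its variance under $\mu$ is therefore at least $\mu(U)\delta^2/(12a)\ge\delta^2/(24a^2)$. The variance is also at most $\kappa$, so (17) gives

$$(12\kappa)^{-1/2}\le m_*\le5a/\delta.$$

In particular $\ell m_*\le1/4$ and $\ell\le\sqrt\kappa$.

Consider a grid hyperplane $z_j=t$ meeting $\operatorname{int}K$. If $m(t)<\xi^2m_*$, call all its points *bad*.

Otherwise, one of $t'=t\pm\ell$ satisfies $m(t')\ge m(t)/2$. If neither did, log-concavity would give $\int m\le(2+1/\log2)\ell m_*<1$. Apply Lemma 3 with $t_0=t$, $t_1=t'$ and

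$$A=\frac2{\ell m(t)}\le\frac{140a\sqrt n}{\xi^2}.$$

By (19) and Markov's inequality, $\Pr(|Z|>R)\le e^{-p}\le\xi$ for some $R=O(p\sqrt\kappa)$. Call the point $L_0$ bad if $|Z|>R$.

If $L_0$ is not bad and $h$ is smooth, then

$$h(L_0)^2\le\int_0^1\big(h^2+2(\ell+R)|h||\nabla h|\big)(L_s)\,ds.$$

Take expectations, multiply by $\delta m(t)$, and use $\rho\le A\mu$. This gives

$$\int_{\{z_j=t,\ \text{not bad}\}}h^2\,d\sigma\le40a\int_{\{|z_j-t|\le\ell\}}\big(h^2+2(\ell+R)|h||\nabla h|\big)\,d\mu.$$

The inequality extends to $h\in H^1(K)$ by density. The slabs for different $t$ are disjoint.

Let $g=f-\int f\,d\mu$, let $v$ be given by Lemma 2, and take $h=v_j$. If $\Gamma'$ is the set of all bad points, summing over $t$ and $j$ gives

$$\int_{\Gamma\setminus\Gamma'}v_\perp^2\,d\sigma=O(ap\kappa)\|g\|^2. \tag{22}$$

Next we bound $\sigma(\Gamma')$. As $m$ is unimodal, sums over the grid values $t$ satisfy

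$$\sum_t\delta m(t)\le1+5a,\qquad\sum_t\delta m\big((t+t_*)/2\big)\le2+5a.$$

When $m(t)<\xi^2m_*$, we have $m(t)\le\xi\sqrt{m(t)m_*}\le\xi m((t+t_*)/2)$. On each remaining hyperplane the bad fraction is at most $\xi$. Hence $\sigma(\Gamma')\le13an\xi$.

Split (15) into its parts on $\Gamma\setminus\Gamma'$ and on $\Gamma'$. Use (22) for the first part. For the second, use $|[f]_e|\le2$ and the bound $2n\delta^2\|g\|^2$ from (16). We obtain

$$\|g\|\le O\big(\sqrt{ap\kappa D(f)}\big)+\sqrt{104an^2\xi}.$$

Since $p=O(\log(an/\eta))$, squaring gives (12). □

## 7. Log-concave measures on one cube

Call a regular measure $\nu$ on $[0,1]^n$ *$A$-balanced* if the integral of its density over each facet lies in $[1/A,A]$. For each coordinate $j$, Lemma 3 then applies with $t_0=0$ and $t_1=1$. Let $w_j^2$ be the resulting value of $\mathbb E|Z|^2$.

**LEMMA 4.** *Let $\nu$ be $A$-balanced and $h\in H^1$. Let $H_0,H_1$ be the averages of $h$, weighted by the density, over the facets $z_j=0$ and $z_j=1$. Then*

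$$\tfrac12(H_0^2+H_1^2)\le A\Big(\|h\|^2+\sqrt{1+w_j^2}\,\|h\|\|\nabla h\|\Big), \tag{23}$$

$$\Big(H_i-\int h\,d\nu\Big)^2\le2\big(A(1+w_j^2)+(A-1)\kappa(\nu)\big)\|\nabla h\|^2\qquad(i=0,1). \tag{24}$$

PROOF. We may take $h$ smooth. Let $H(s)=\mathbb Eh(L_s)$. Since $\rho\le A\nu$,

$$\int_0^1H^2\le A\|h\|^2,\qquad\int_0^1H'^2\le A(1+w_j^2)\|\nabla h\|^2.$$

Integrating the derivative of $(s-\frac12)H(s)^2$ gives (23). For (24), note that $(H_i-\int h\,d\rho)^2\le\int_0^1H'^2$. Also $\|d\rho/d\nu-1\|^2\le A-1$, so $(\int h\,d\rho-\int h\,d\nu)^2\le(A-1)\operatorname{Var}_\nu h$. □

The trivial bound is $w_j\le\sqrt{n-1}$. The next lemma removes the dimension. Klartag [10] proved dimension-free inequalities on the cube under pointwise conditions along coordinate lines. Here only $2n$ integrals are controlled.

**LEMMA 5.** *There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every $(1+\varepsilon)$-balanced measure $\nu$ has $\kappa(\nu)=O(1)$ and $w_j^2=O(\sqrt\varepsilon)$ for all $j$.*

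PROOF. The case $n=1$ is immediate, so let $n\ge2$. In this proof $\Lambda=\Lambda(\nu)$. We show that $w_j^2=O(\sqrt\varepsilon\Lambda)$, and then use this to bound $\Lambda$ itself.

Fix $j$, and use the notation of Section 5 with $t=z_j$. The function $\log((1+\varepsilon)m)$ is concave and nonnegative on $[0,1]$. By Jensen's inequality its integral is at most $\varepsilon$, so its maximum is at most $2\varepsilon$. Its slopes at $1/4$ and $3/4$ are then at most $8\varepsilon$ in absolute value. With $I=[1/4,3/4]$, we get

$$|\log m|\le2\varepsilon,\qquad\int_I(-\log m)''\,dt\le16\varepsilon. \tag{25}$$

In particular, $\Lambda\ge\operatorname{Var}_\nu z_j\ge1/24$.

*Step 1: $\kappa(\nu_t)=O(\Lambda)$ for $t\in I$.* Fix a unit vector $\theta\in\mathbb R^{n-1}$. Let $q(t)$ be the maximum over $s$ of the joint density of $(z_j,\langle\theta,y\rangle)$ at $(t,s)$. Then $q$ is log-concave, so $q^{-2}$ is convex. By (17) and (25),

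$$\operatorname{Var}_{\nu_t}\langle\theta,y\rangle=\Theta(q(t)^{-2}).$$

The mean conditional variance is at most $\Lambda$, so $\int_0^1q^{-2}=O(\Lambda)$. On $I$, a nonnegative convex function is at most four times its integral over $[0,1]$. Hence $\Lambda(\nu_t)=O(\Lambda)$, and (4) applies.

*Step 2: $\nu_t$ is 2-balanced for $t\in I$.* By symmetry, consider a facet $z_k=0$ with $k\ne j$. Let $u(t)$ be the integral of the density over $\{z_j=t,\ z_k=0\}$. For $0\le r\le3/4$ and $0\le b<1$, put

$$N(r,b)=\nu\big(r\le z_j\le r+\tfrac14,\ z_k\ge b\big),\qquad u_r=\int_r^{r+1/4}u(t)\,dt.$$

Both $u$ and $N$ are log-concave by Prékopa's theorem. By (25), at the point $(r,0)$ we have

$$N=\tfrac14+O(\varepsilon),\qquad\partial_r\log N=O(\varepsilon),\qquad\partial_b\log N=-4u_r+O(\varepsilon).$$

The function $\log N$ lies below its tangent plane there. Thus $N(r',b)\le\frac14\exp(O(\varepsilon)-4bu_r)$ for every $r'$. Summing over $r'=0,\frac14,\frac12,\frac34$ gives

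$$1-be^{2\varepsilon}\le\nu(z_k\ge b)\le\exp\big(O(\varepsilon)-4bu_r\big).$$

With $b=\sqrt\varepsilon$ this yields $u_r\le\frac14+O(\sqrt\varepsilon)$.

The values of $u_r$ for the four quarters of $[0,1]$ sum to at least $1-\varepsilon$, so each is $\frac14+O(\sqrt\varepsilon)$. Therefore $u\ge1-O(\sqrt\varepsilon)$ at some point of the first quarter and at some point of the last. By log-concavity the same bound holds throughout $I$. Since $\int_Iu=\frac12+O(\sqrt\varepsilon)$, the argument used for (25) also gives $u\le1+O(\sqrt\varepsilon)$ on $I$. The facet integral for $\nu_t$ is $u(t)/m(t)$, which proves the claim.

Now apply (19) and (24) to $\nu_t$ with $A=2$, and use Step 1. For $t\in I$ we find

$$\int h^2d\nu_t=O(\Lambda)\int|\nabla h|^2d\nu_t\quad\text{whenever $h$ vanishes on a facet of }[0,1]^{n-1}. \tag{26}$$

*Step 3: $w_j^2=O(\sqrt\varepsilon\Lambda)$.* We use the $L^2$ proof of Prékopa's theorem (see [5]), keeping the Hessian term. For $t\in I$, apply Lemma 2 to $\nu_t$ and $g=\partial_tV-\int\partial_tV\,d\nu_t$. Since $\int g^2d\nu_t=\int\langle\nabla_y\partial_tV,v\rangle\,d\nu_t$,

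$$\begin{aligned}(-\log m)''&=\int(\partial_t^2V-g^2)\,d\nu_t=\int\big(\partial_t^2V-2\langle\nabla_y\partial_tV,v\rangle+g^2\big)\,d\nu_t\\&\ge\int\big\langle\nabla^2V\,(1,-v),(1,-v)\big\rangle\,d\nu_t+\int|\nabla v|^2d\nu_t\ \ge\int|\nabla v|^2d\nu_t.\end{aligned}$$

Each $v_k$ vanishes on $z_k=0$. So (26) gives $\int|v|^2d\nu_t=O(\Lambda)(-\log m)''(t)$.

Let $\varphi$ be the function of Lemma 3 for $\nu$ and the coordinate $j$. By (19) and (4), its norms in $L^2(\nu)$ satisfy $\|\nabla\varphi\|=O(\sqrt\Lambda)$ and $\|\varphi\|=O(\Lambda)$. Put $\Psi(t)=\int\varphi\,d\nu_t$. Then $\Psi'=-\int g\varphi\,d\nu_t=-\int\langle v,\nabla\varphi\rangle\,d\nu_t$, so

$$\Psi'(t)^2\le O(\Lambda)\,(-\log m)''(t)\int|\nabla\varphi|^2d\nu_t.$$

By (25) and Cauchy–Schwarz, $\Psi$ varies by $O(\sqrt\varepsilon\Lambda)$ on $I$.

Let $\omega(t)=\operatorname{sign}(t-\frac12)1_I(t)$. We have $\|d\rho/d\nu-1/m\|=O(\sqrt\varepsilon)$, by (25) and the bound $\|d\rho/d\nu-1\|^2\le\varepsilon$. Hence (18) gives

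$$\frac{w_j^2}{32}\le\int\omega\varphi\,d\rho=\int_I\omega\Psi\,dt+O(\sqrt\varepsilon)\|\varphi\|=O(\sqrt\varepsilon\Lambda).$$

*Step 4: $\Lambda=O(1)$.* Let $\theta$ be a unit eigenvector of the covariance matrix with eigenvalue $\Lambda$. Apply Lemma 2 to $\nu$ and $g=\langle\theta,z-\mathbb E_\nu z\rangle$. Then $\int v_j\,d\nu=\int gz_j\,d\nu=\Lambda\theta_j$, and $v_j$ vanishes on $z_j=0$. Apply (24) to each $v_j$ and sum. By Step 3, (4) and (14),

$$\Lambda^2\le O(1+\sqrt\varepsilon\Lambda)\|\nabla v\|^2\le O(1+\sqrt\varepsilon\Lambda)\,\Lambda.$$

For small enough $\varepsilon_0$ this forces $\Lambda=O(1)$. The lemma now follows from (4) and Step 3. □

## 8. Proof of (13)

We may assume that $U$ is nonempty. Let $b$ be the $\mu$-average of $f$ over $U$. Put $g=(f-b)1_U$, and take $v$ from Lemma 2.

By (10), the conditional measure on each cube of $U$ is $a$-balanced after rescaling. If $a$ is close enough to 1, Lemma 5 gives $1+w_j^2\le4$ in every such cube.

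For an edge $e$ with at least one end outside $S$, let $k_e\in\{\frac12,1\}$ be half the number of such ends. Let $H_e$ be the $\sigma$-average of $v_\perp$ on $\Gamma_e$. We omit edges with $\Gamma_e$ empty; for the others, $\Gamma_e$ is a whole facet up to a null set.

Apply (23) to $v_j$ in each cube of $U$, use $\sigma(\Gamma_e)\le a\mu(C(x))$, and sum over the cubes and over $j$. This gives

$$\sum_ek_e\sigma(\Gamma_e)H_e^2\le a^2\big(\|v\|^2+2\delta\|v\|\|\nabla v\|\big)\le a^2(\kappa+2\delta\sqrt\kappa)\|g\|^2.$$

The step function $g$ has no jump on edges within $S$. So (15) and Cauchy–Schwarz give

$$\|g\|^2\le a^2(\kappa+2\delta\sqrt\kappa)\,\delta^{-2}\sum_ek_e^{-1}\sigma(\Gamma_e)[g]_e^2.$$

If $k_e=1$, then $[g]_e=[f]_e$. If $k_e=\frac12$, then $e\in\partial S$ and $[g]_e^2\le4$. This proves (13). □

## 9. Lower bounds

PROOF OF COROLLARY 2. Here $S$ is empty, so (8) holds with $\zeta=0$ and the $\tau$ of Theorem 3. As in Section 6, $\Lambda\ge\delta^2/(12a)$. With (4), this gives $\gamma^{-1}=O(n\Lambda/\delta^2)$.

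For the converse, let $\theta$ be a top unit eigenvector of the covariance matrix of $\mu$. Apply Lemma 2 to $g=\langle\theta,z-\mathbb E_\mu z\rangle$, so that $\int v_j\,d\mu=\Lambda\theta_j$. Recall that $X(z)$ is the centre of the cube containing $z$.

The component $v_j$ vanishes on the two faces of $K$ orthogonal to $e_j$. So by (15), $\int X_jg\,d\mu$ is the sum, over all cubes, of half the $\sigma$-integral of $v_j$ over their two facets orthogonal to $e_j$. By (10), (24) and Lemma 5,

$$\int X_jg\,d\mu=\Lambda\theta_j+O\big(\alpha\|v_j\|+\delta\|\nabla v_j\|\big).$$

Multiply by $\theta_j$ and sum. Using (14) and (4), we get

$$\int\langle\theta,X\rangle g\,d\mu=\Lambda+O\big(\alpha\Lambda+\delta\sqrt\Lambda\big).$$

We may choose $\alpha_0\le1$ so small that this is at least $\Lambda/2$ whenever $\Lambda/\delta^2$ exceeds a suitable absolute constant. Then $\operatorname{Var}_\mu\langle\theta,X\rangle\ge\Lambda/4$. Since $\pi(x)\ge\mu(C(x))/a$ by (3), the lower bound follows from (6).

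In the remaining case $\Lambda=O(\delta^2)$. Choose a coordinate taking at least two values on $C$. By (1), no value has probability above $2/3$, so its variance is at least $\delta^2/6$. Then (6) gives $\gamma^{-1}\ge n/3$. □

Finally, consider the $l_\infty$ diameter $d_\infty$. Fix $n$ and $\delta$, take the grid with vertices $\delta\mathbb Z^n$, and let $K=T=[-R,R]^n$ with $R$ a multiple of $\delta$. Put $\theta=n^{-1/2}(1,\dots,1)$ and

$$\bar F(z)=F(z)=\exp(-\operatorname{dist}(z,\mathbb R\theta)).$$

Conditions (1)–(3) and (7) hold with $\alpha=e^{\delta\sqrt n}-1$, which is as small as we please.

The weights are invariant under translation by $\delta(1,\dots,1)$, and their sum over one point from each orbit is finite. Hence, as $R\to\infty$, the law of $\langle\theta,x\rangle/(R\sqrt n)$ under $\pi$ tends to the uniform law on $[-1,1]$. By (6),

$$\gamma^{-1}\ge\big(\tfrac16-o(1)\big)\,n^2d_\infty^2/\delta^2.$$

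Since $S$ is empty, no theorem of the form considered in [8] can hold with time scale $O(nd_\infty^2/\delta^2)$.

## 10. Conclusion

The diameter in the theorem of Frieze, Kannan and Polson can be replaced by the Poincaré constant, with the best possible leading factor. We have not shown that the rate of Theorem 3 holds, up to a factor depending on $\alpha$, for large $\alpha$, or that it can be combined with the boundary term of Theorem 1. Theorem 2 does both at the cost of a logarithm, and we do not know whether that logarithm is needed.
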